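# Cautious Chaining: The Optimal Regret of Self-Play in Lipschitz Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast players can learn in general-sum games whose utilities are Lipschitz, but not necessarily concave, on an arbitrary compact metric space. For every such space, every horizon $T$, and any fixed number of players, the minimax individual regret of deterministic uncoupled dynamics equals a truncated majorizing-measure integral, up to constant factors. In particular, bounded regret is attainable if and only if Talagrand's $\gamma_1$ functional of the action space is finite. On the cube $[0,1]^k$ the optimal regret is $\Theta(\min\{T,k\})$, whereas existing methods give $O(k\log T)$. For metric entropy of order $r^{-p}$, it is $\Theta(1)$ when $p<1$ and $\Theta(T^{1-1/p})$ when $p>1$. Our dynamics apply the learning rate control of Cautious Optimism (Soleymani, Piliouras and Farina, 2025) to a regularizer that acts on all scales of the action space at once.

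## 1 Introduction

When all players of a repeated game have small regret, their empirical distribution of play is close to a coarse correlated equilibrium (CCE). Against an adversary, regret of order $\sqrt T$ is unavoidable. In *self-play*, each learner faces other learners and can do far better. In finite games, a decade of work has brought the regret down to a constant independent of $T$.

Many games are neither finite nor concave. An action may be a location, the parameters of a neural network, or an entire policy, and often all that is known is that nearby actions have similar consequences. No-regret learning and CCE remain meaningful in this setting (Stoltz and Lugosi, 2007). However, applying a finite-game algorithm requires a discretization that becomes finer as $T$ grows, and the resulting regret bound is unbounded again. This raises the following question.

> *On which action spaces can uncoupled players keep their regret bounded without concavity, and what is the optimal rate on the others?*

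We answer it for deterministic dynamics on all compact metric spaces. Our starting point is *Cautious Optimism* (Soleymani, Piliouras and Farina, 2025), which lowers a learner's step size when its regret becomes very negative. This mechanism accepts a general regularizer, so we can apply it to one built from the geometry of the action space. A matching lower bound shows that the resulting rate is optimal on each space separately.

### 1.1 Prior Work and Context

Let $n$ be the number of players and $N(r)$ the covering number of the action space at radius $r$. Table 1 compares the available guarantees.

In finite games with $d$ actions, Syrgkanis et al. (2015) obtained $O(T^{1/4})$ regret from *Regret bounded by Variation in Utilities* (RVU) inequalities, and Daskalakis, Fishelson and Golowich (2021) obtained polylogarithmic regret. Farina et al. (2022) proved RVU bounds for the nonnegative part of the regret, giving $O(\log T)$ in convex games. Soleymani, Piliouras and Farina (2025) derived such bounds for all *intrinsically Lipschitz* regularizers through their algorithm COFTRL. Constant regret in finite games was then established by Liu, Farina and Ozdaglar (2026), Abbadi, Laraki and Mertikopoulos (2026), and Soleymani and Piliouras (2026), the last with the bound $O(\sqrt n\log d)$. See also Ha and Luo (2026).

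On metric spaces, running a finite-game algorithm on an $\epsilon$-net costs an extra $\epsilon T$. Chaining algorithms use nets at many scales, but their guarantees are adversarial (Cesa-Bianchi et al., 2017). Block, Dagan and Rakhlin (2021) brought majorizing measures to adversarial online learning.

The closest work on self-play is by Daskalakis and Golowich (2022), who initiated the study of fast rates in nonparametric games. They proved $\tilde O(T^{1/4})$ regret for binary payoffs of finite Littlestone dimension. Their bound for realizable regression also features an entropy-type integral without a square root, as ours does. Oracle lower bounds for matrix games appear in Hadiji et al. (2023) and Kornowski and Shamir (2025). To our knowledge, neither bounded regret nor the optimal rate was known for general Lipschitz games, even on an interval.

| Method | Cube $[0,1]^k$ | $p<1$ | $1<p<2$ | $p>2$ |
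|---|---|---|---|---|
| Adversarial chaining | $\sqrt{kT}$ | $\sqrt T$ | $\sqrt T$ | $T^{1-1/p}$ |
| Soleymani and Piliouras (2026) on a net | $k\log T$ | $T^{p/(p+1)}$ | $T^{p/(p+1)}$ | $T^{p/(p+1)}$ |
| **This paper** | $\Theta(k)$ | $\Theta(1)$ | $\Theta(T^{1-1/p})$ | $\Theta(T^{1-1/p})$ |

*Table 1. Individual regret in Lipschitz games for fixed $n$. The cube column assumes $T\ge k$. The other columns assume $\log N(r)\asymp r^{-p}$. The first two rows are upper bounds.*

### 1.2 Contributions and Techniques

The upper bound has two ingredients. The first is a version of COFTRL in which the controlled learning rate multiplies the accumulated regret but leaves the optimistic prediction at full strength. The control problem and intrinsic Lipschitzness come from Soleymani, Piliouras and Farina (2025). The undamped prediction follows the spirit of the one-step correction that Soleymani and Piliouras (2026) use on the simplex. We show that this learner has a nonnegative RVU bound with no $\log T$ term.

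The second ingredient is a multiscale entropy, in the style of Bubeck et al. (2018), whose reference weights come from a majorizing measure. In the associated seminorm, the mixed extension of every Lipschitz game is smooth with an absolute constant.

For the lower bound, a greedy argument of Talagrand (1992) extracts a tree of well-separated actions. A resisting oracle then hides along one branch a version of the game "guess the larger number" (see Hanneke, Livni and Moran, 2021). The difficulty is that feedback is exact, so even a tiny probability on an action could expose the hidden structure. We remove this leakage with a small correction to the utilities.

### 1.3 Organization of the Paper

Section 2 states the model and the main theorem. Sections 3 and 4 present and analyze the dynamics, and Section 5 gives the lower bound. Section 6 evaluates the rate on particular spaces, and Section 7 treats smooth interactions. All proofs are in the appendices.

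## 2 Lipschitz Games and Learning Dynamics

Let $(\mathcal A,\rho)$ be a compact metric space of diameter $1$, with closed balls $B(a,r)$. A *Lipschitz game* has $n\ge2$ players and utilities $u_i:\mathcal A^n\to\mathbb R$ that are $1$-Lipschitz in each argument.

In round $t$, player $i$ chooses a Borel probability measure $x_i^{(t)}$ on $\mathcal A$. It then observes the function $\nu_i^{(t)}(a)=\mathbb E\,u_i(a,a_{-i})$, where the other actions are drawn independently from the other players' measures. Writing $\langle\nu,x\rangle=\int\nu\,dx$, its regret is
$$\mathrm{Reg}_i^{(T)}=\max_{a\in\mathcal A}\sum_{t=1}^T\Big(\nu_i^{(t)}(a)-\langle\nu_i^{(t)},x_i^{(t)}\rangle\Big).$$
Players know $\mathcal A$ and $n$, and learn about the utilities only through this feedback. The dynamics are *deterministic* if the mixed strategies are functions of past feedback. They are *uncoupled* if each player uses only its own feedback.

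For $\epsilon\in[0,1]$, define
$$\mathcal M_\epsilon=\inf_\mu\sup_{a\in\mathcal A}\int_\epsilon^1\log\frac1{\mu(B(a,r))}\,dr,\qquad \Gamma_T=1+\inf_{\epsilon\in[0,1]}\{\epsilon T+\mathcal M_\epsilon\},$$
where $\mu$ ranges over Borel probability measures. The quantity $\mathcal M_0$ is the majorizing-measure form of the functional $\gamma_1(\mathcal A,\rho)$ (Talagrand, 2014).

**Lemma 2.1.** *The sequence $\Gamma_T$ is nondecreasing, $\Gamma_1\le2$, and $\sup_T\Gamma_T=1+\mathcal M_0$.*

**Theorem 2.2 (Optimal regret of self-play).** *There are absolute constants $c,C>0$ such that the following hold for every $\mathcal A$ and every $n\ge2$.*

1. *There are deterministic uncoupled dynamics such that, in every Lipschitz game, $\mathrm{Reg}_i^{(T)}\le Cn\Gamma_T$ for all $i$ and all $T$.*
2. *For every $T$ and all deterministic dynamics, even those in which the players pool their feedback, some Lipschitz game has $\max_i\mathrm{Reg}_i^{(T)}\ge c\Gamma_T$.*

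*In particular, deterministic dynamics can keep regret bounded, uniformly over games and horizons, if and only if $\mathcal M_0<\infty$.*

By part 1, the empirical distribution of play is an $O(n\Gamma_T/T)$-approximate CCE.

## 3 Cautious Chaining

We first describe the learner on an abstract strategy set, and then construct that set from $\mathcal A$.

**Assumption 3.1.** The set $\mathcal X$ is compact and convex, and has diameter at most $2$ in a seminorm $\|\cdot\|$. For some $D\ge2$, the function $\psi_0:\mathcal X\to[0,D]$ is lower semicontinuous and satisfies, for $\theta\in[0,1]$,
$$\psi_0((1-\theta)x+\theta x')\le(1-\theta)\psi_0(x)+\theta\psi_0(x')-\tfrac{\theta(1-\theta)}2\|x-x'\|^2 .$$

Utilities are continuous linear functionals on $\mathcal X$. We let $\|\nu\|_*$ be the least constant such that $|\langle\nu,x-x'\rangle|\le\|\nu\|_*\|x-x'\|$ for all $x,x'\in\mathcal X$.

### 3.1 Intrinsic Lipschitzness

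Cautious Optimism requires the curvature of the regularizer to dominate the square of its increments. Adding a quadratic term enforces this for any bounded regularizer. Define
$$\psi=\psi_0+\frac{\psi_0^2}{2D},\qquad q(x,x')=\frac12\|x-x'\|^2+\frac{(\psi(x)-\psi(x'))^2}{8D}.$$
Then $0\le\psi\le 3D/2$. The next statement is a derivative-free form of intrinsic Lipschitzness with parameter $8D$.

**Proposition 3.2.** *If $\ell$ is affine and $x$ maximizes $\ell-\psi$ on $\mathcal X$, then $(\ell-\psi)(x')\le(\ell-\psi)(x)-q(x,x')$ for all $x'\in\mathcal X$.*

### 3.2 Learning Rate Control Problem

> **Algorithm 1.** Parameters: $\eta>0$ and $\alpha=40D$. Set $\nu^{(0)}=0$. In round $t$:
>
> 1. Form the scaled regret $R^{(t)}(x)=\eta\sum_{s<t}\langle\nu^{(s)},x-x^{(s)}\rangle$.
> 2. Breaking ties by a fixed rule, choose
> $$(\lambda^{(t)},x^{(t)})\in\operatorname*{arg\,max}_{\lambda\in(0,1],\ x\in\mathcal X}\Big\{\alpha\log\lambda+\lambda R^{(t)}(x)+\eta\langle\nu^{(t-1)},x\rangle-\psi(x)\Big\}.$$
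> 3. Play $x^{(t)}$ and observe $\nu^{(t)}$.

For the analysis we eliminate $\lambda$. Let $g(r)=\max_{\lambda\in(0,1]}\{\alpha\log\lambda+\lambda r\}$. This function is convex and increasing. Its derivative is the maximizing $\lambda$, which equals $1$ for $r\ge-\alpha$ and $\alpha/|r|$ otherwise. Hence $x^{(t)}$ maximizes
$$\Phi_t(x)=g(R^{(t)}(x))+\eta\langle\nu^{(t-1)},x\rangle-\psi(x),$$
and $\lambda^{(t)}=g'(R^{(t)}(x^{(t)}))$. A maximizer exists because $\Phi_t$ is upper semicontinuous.

### 3.3 The Chaining Regularizer

Fix $\epsilon\in[0,1]$ with $\mathcal M_\epsilon<\infty$. Let $J=\max\{0,\lfloor\log_2\frac1{4\epsilon}\rfloor\}$, with $J=\infty$ if $\epsilon=0$. Then $2^{-J}\le8\epsilon$.

**Lemma 3.3.** *For each integer $0\le j\le J$ there are a finite set $N_j\subseteq\mathcal A$, positive weights $w_j$ on $N_j$ of total mass at most $1$, and a map $\pi_j:\mathcal A\to N_j$, such that $|N_0|=1$ and, for all $a$,*
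$$\rho(a,\pi_j(a))\le2^{-j},\qquad\sum_{j=1}^J2^{-j}\log\frac1{w_{j-1}(\pi_{j-1}(a))\,w_j(\pi_j(a))}\le D:=8+6\mathcal M_\epsilon .$$

Let $\mathcal Z$ be the closure of $\{(\pi_j(a))_j:a\in\mathcal A\}$ in $\prod_jN_j$. We call its elements *chains*. Every finite prefix of a chain $z$ comes from an action, so $\rho(z_{j-1},z_j)\le3\cdot2^{-j}$. The *endpoint* of $z$ is $z_J$, or $\lim_jz_j$ if $J=\infty$, and it depends continuously on $z$.

Let $\mathcal X$ be the set of probability measures on $\mathcal Z$, with the weak topology. To play $x\in\mathcal X$ means to play the law of the endpoint, and $\langle\nu,x\rangle$ is understood accordingly. With $x_{[j]}$ denoting the law of $(z_{j-1},z_j)$, define
$$\|x-x'\|^2=\sum_{j=1}^J2^{-j}\|x_{[j]}-x'_{[j]}\|_1^2,\qquad\psi_0(x)=\sum_{j=1}^J2^{-j}\,\mathrm{KL}\big(x_{[j]}\,\big\|\,w_{j-1}\otimes w_j\big).\tag{1}$$

**Lemma 3.4.** *These objects satisfy Assumption 3.1.*

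*Cautious Chaining with cutoff $\epsilon$* is Algorithm 1 run on (1) with $\eta=1/(280n)$.

## 4 Analysis of Cautious Chaining

Steps I–III hold under Assumption 3.1, for any utilities with $\eta\|\nu^{(t)}\|_*\le1$. The game enters in Step IV.

### 4.1 Step I: Quadratic Growth

The function $\Phi_t$ need not be concave. Intrinsic Lipschitzness nevertheless forces it to fall quadratically away from its maximizer.

**Lemma 4.1.** *For all $x\in\mathcal X$, $\ \Phi_t(x)\le\Phi_t(x^{(t)})-\frac14\|x-x^{(t)}\|^2$.*

### 4.2 Step II: A Key Inequality for Consecutive Iterates

Let $V_t=g(R^{(t)}(x^{(t)}))-\psi(x^{(t)})$. We evaluate each of two consecutive iterates in the objective of the other.

**Lemma 4.2.** *For every $t\ge1$,*
$$\lambda^{(t+1)}(V_t-V_{t+1})\ge\tfrac18\|x^{(t+1)}-x^{(t)}\|^2-2\eta^2\|\nu^{(t)}-\nu^{(t-1)}\|_*^2 .$$

### 4.3 Step III: A Nonnegative RVU Bound

The factor $\lambda^{(t+1)}$ in Lemma 4.2 decays exponentially as $V_{t+1}$ decreases. The sum of the left-hand sides therefore stays bounded above even if $V_t\to-\infty$.

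**Theorem 4.3.** *The regret of Algorithm 1 against $\mathcal X$ satisfies*
$$\eta\max\{\mathrm{Reg}^{(T)},0\}\le3\alpha+2\eta^2\sum_{t=1}^{T-1}\|\nu^{(t+1)}-\nu^{(t)}\|_*^2-\frac1{16}\sum_{t=1}^{T-1}\|x^{(t+1)}-x^{(t)}\|^2 .$$

### 4.4 Step IV: Regret Analysis

Summing over the players, as in Farina et al. (2022), bounds the path length and hence each regret.

**Proposition 4.4.** *Suppose all players run Algorithm 1 with $\eta=1/(8nL)$. Suppose also that $\eta\|\nu_i^{(t)}\|_*\le1$ and*
$$\|\nu_i^{(t+1)}-\nu_i^{(t)}\|_*\le L\sum_{k=1}^n\|x_k^{(t+1)}-x_k^{(t)}\|\tag{2}$$
*for all $i,t$. Then each player's regret against $\mathcal X$ is at most $1920\,nLD$ at every horizon.*

Under the weights in (1), the interaction between scales $j$ and $k$ decays like $2^{-|j-k|/2}$. Thus $L$ does not depend on the number of scales.

**Lemma 4.5.** *For the seminorm (1), every Lipschitz game satisfies $\|\nu_i^{(t)}\|_*\le3$ and (2) with $L=35$.*

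**Theorem 4.6.** *If all players use Cautious Chaining with cutoff $\epsilon$, then for all $i$ and $T$,*
$$\mathrm{Reg}_i^{(T)}\le O\big(n(1+\mathcal M_\epsilon)\big)+8\epsilon T .$$

When $\mathcal M_0<\infty$, the cutoff $\epsilon=0$ gives constant regret. In general, restarting each time $\Gamma_T$ doubles proves part 1 of Theorem 2.2.

The dynamics can be protected against adversaries in the usual way. A player whose regret ever exceeds $Cn\Gamma_t$ switches to an adversarial algorithm. This never happens in self-play, and it adds at most $Cn\Gamma_T+1$ to that algorithm's bound.

## 5 A Matching Lower Bound

### 5.1 Step I: Packing Trees

A *packing tree* has scales $\sigma_i=128^{-i}\sigma_0$ for $0\le i\le m$, where $\sigma_0\le64$. Its nodes are points of $\mathcal A$, and all leaves have depth $m$. The children of a node at depth $i-1$ lie within $\sigma_{i-1}/4$ of that node and have pairwise distances at least $4\sigma_i$.

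Along a path from the root to a leaf, let $Z_i$ be the set of children of the node at depth $i-1$. The *value* of the tree is the minimum over such paths of $\sum_{i=1}^m\sigma_i\log|Z_i|$.

**Lemma 5.1.** *For every $\epsilon\in(0,1]$ there is a packing tree with $\sigma_m\ge\epsilon/8$ and value at least $(\mathcal M_\epsilon-14)/112$.*

### 5.2 Step II: Hiding a Set from Linear Queries

The next lemma maintains a set whose indicator cannot be distinguished from a small vector by the queries made so far.

**Lemma 5.2.** *Let $Z$ be finite with $|Z|\ge16^b$, and suppose vectors in $\mathbb R^Z$ arrive two at a time. After the $s$-th pair, for $s=1,\dots,b$, one can choose $S^s\subseteq Z$ and $h^s\in[-\frac14,\frac14]^Z$ so that the sets $S^s$ decrease, $|S^s|=16^{b-s}$, and*
$$\sum_{z\in S^s}y(z)=\langle h^s,y\rangle\quad\text{for every vector }y\text{ received so far.}$$

### 5.3 Step III: The Hard Game

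We descend the tree and apply Lemma 5.2 to the strategies of two players. Up to a small correction, an action is penalized unless it stays in the hidden set longer than the opponent's action. An action that stays to the end is never penalized, but the players put little mass on such actions in time.

**Proposition 5.3.** *Given a packing tree of value $F$, a horizon $T$, and deterministic dynamics, some Lipschitz game has*
$$\mathrm{Reg}_1^{(T)}+\mathrm{Reg}_2^{(T)}\ge\frac1{30}\min\Big\{\sigma_mT,\ \frac{F-3}6\Big\}.$$

Together with Lemma 5.1, this yields part 2 of Theorem 2.2.

## 6 Special Instances

Covering numbers determine $\Gamma_T$ in many cases.

**Proposition 6.1.** *For all $r,\epsilon\in(0,1]$,*
$$r\min\{T,\log N(2r)\}\le\Gamma_T\le3+\epsilon T+\int_\epsilon^1\log N(s/2)\,ds .$$

For the cube with the $\ell_\infty$ metric, taking $r=1/8$ gives $\Gamma_T\asymp\min\{T,k\}$. If $\log N(r)\asymp r^{-p}$, then $\Gamma_T\asymp1$ for $p<1$. For $p>1$, taking $r$ and $\epsilon$ of order $T^{-1/p}$ gives $\Gamma_T\asymp T^{1-1/p}$.

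For example, policies on $[0,1]^k$ with Hölder smoothness $s$ have $p=k/s$ in the uniform metric (Kolmogorov and Tikhomirov, 1959). Regret is bounded when $s>k$. When $s<k/2$, self-play has the same rate as adversarial learning.

At $p=1$, the order of the entropy no longer determines the answer.

**Proposition 6.2.** *There are two spaces with $\log N(r)\asymp1/r$, one with $\Gamma_T\asymp\log T$ and one with $\Gamma_T\asymp1$.*

Changing the metric identifies exactly how much continuity bounded regret requires.

**Corollary 6.3 (Dini criterion).** *Let $\omega:[0,1]\to[0,1]$ be a concave increasing bijection, and let $\mathcal A=[0,1]^k$ with $\rho(a,b)=\omega(\|a-b\|_\infty)$. Then*
$$\frac k2\int_0^1\frac{\omega(s)}s\,ds\le\mathcal M_0\le k\int_0^1\frac{\omega(s)}s\,ds .$$
*Thus deterministic dynamics can guarantee uniformly bounded regret in games with modulus of continuity $\omega$ exactly when this integral converges.*

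## 7 Cautious Chaining for Smooth Interactions

Call a Lipschitz game *cross-smooth* if each $u_i$, viewed as a function $u(a,b)$ of player $i$'s action and any one other action, satisfies
$$|u(a,b)-u(a',b)-u(a,b')+u(a',b')|\le\rho(a,a')\rho(b,b').$$
No concavity is assumed. Reweighting the scales in (1) extends constant regret from $p<1$ to $p<2$ for these games.

**Theorem 7.1.** *If $I=\int_0^1\sqrt{\log N(r)}\,dr<\infty$, there are deterministic uncoupled dynamics with regret $O(n(1+I)^2)$ at all horizons in every cross-smooth game.*

## 8 Conclusion

Combining learning rate control with chaining gives the optimal dependence of self-play regret on the horizon and on the action space. Three questions remain. Our bounds differ by a factor of $n$. The lower bound does not cover dynamics that choose their mixed strategies at random. Finally, the guarantees concern rounds of play, and we make no claim that the updates can be computed efficiently.

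# Appendix

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Monotonicity is immediate. The choices $\epsilon=1$ and $\epsilon=0$ give $\Gamma_1\le2$ and $\Gamma_T\le1+\mathcal M_0$.

Suppose $\Gamma_T\le1+M$ for all $T$. Choose $\epsilon_T$ and $\mu_T$ with
$$\epsilon_TT+\sup_a\int_{\epsilon_T}^1\log\frac1{\mu_T(B(a,r))}\,dr\le M+\frac1T.$$
Then $\epsilon_T\to0$, and a subsequence of $\mu_T$ converges weakly to some $\mu$. Along it, $\limsup\mu_T(B)\le\mu(B)$ for every closed ball $B$. Fatou's lemma gives $\int_0^1\log(1/\mu(B(a,r)))\,dr\le M$ for all $a$. Hence $\mathcal M_0\le M$. ∎

**Proof of Proposition 3.2.** Write $\psi=f\circ\psi_0$ with $f(s)=s+s^2/(2D)$, so that $1\le f'\le2$ on $[0,D]$. Let $x_\theta=(1-\theta)x+\theta x'$ and $s_\theta=(1-\theta)\psi_0(x)+\theta\psi_0(x')$. Assumption 3.1 and $f'\ge1$ give
$$\psi(x_\theta)\le f(s_\theta)-\tfrac{\theta(1-\theta)}2\|x-x'\|^2.$$
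Since $f$ is quadratic,
$$f(s_\theta)=(1-\theta)\psi(x)+\theta\psi(x')-\theta(1-\theta)\frac{(\psi_0(x)-\psi_0(x'))^2}{2D}.$$
Using $|\psi(x)-\psi(x')|\le2|\psi_0(x)-\psi_0(x')|$, we obtain
$$\psi(x_\theta)\le(1-\theta)\psi(x)+\theta\psi(x')-\theta(1-\theta)q(x,x').$$
Substitute this into $(\ell-\psi)(x_\theta)\le(\ell-\psi)(x)$, divide by $\theta$, and let $\theta\to0$. ∎

**Proof of Lemma 3.3.** Take a measure $\mu$ whose value in the definition of $\mathcal M_\epsilon$ is at most $\mathcal M_\epsilon+1$. Every ball of radius greater than $\epsilon$ has positive measure. Let $N_0$ be any single point, with weight $1$.

For $1\le j\le J$, put $r=2^{-j-1}>\epsilon$. Repeatedly select an unassigned point $z$ for which $\mu(B(z,r))$ is at least half its supremum over unassigned points. Set $\pi_j(a)=z$ for all unassigned $a\in B(z,2r)$, and set $w_j(z)=\mu(B(z,r))$.

The selected points are more than $2r$ apart. Hence the process terminates, their $r$-balls are disjoint, and the weights sum to at most $1$. By construction, $w_j(\pi_j(a))\ge\frac12\mu(B(a,2^{-j-1}))$. The sum in the lemma is therefore at most
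$$\frac32\sum_{j=1}^J2^{-j}\log\frac2{\mu(B(a,2^{-j-1}))}\le\frac32\log2+6\sum_{j=1}^J\int_{2^{-j-2}}^{2^{-j-1}}\log\frac1{\mu(B(a,s))}\,ds .$$
All these intervals lie in $[\epsilon,1]$, so the right side is at most $8+6\mathcal M_\epsilon$. ∎

**Proof of Lemma 3.4.** Since $\mathcal Z$ is compact and metrizable, $\mathcal X$ is compact. Its squared diameter is at most $4\sum_j2^{-j}\le4$.

Each relative entropy in (1) is continuous, and it is nonnegative because the reference weights have mass at most $1$. So $\psi_0$ is nonnegative and lower semicontinuous. Negative entropy is $1$-strongly convex in $\ell_1$ on a simplex, which gives the required strong convexity term by term.

Finally, $\mathrm{KL}(x_{[j]}\|w_{j-1}\otimes w_j)\le\mathbb E_{z\sim x}\log\frac1{w_{j-1}(z_{j-1})w_j(z_j)}$. Every finite prefix of a chain comes from an action, so Lemma 3.3 bounds each partial sum of $\psi_0$ by $D$. ∎

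## B Proofs for Section 4

Throughout this appendix, $v_t=\eta\nu^{(t)}$, so that $\|v_t\|_*\le1$.

**Proof of Lemma 4.1.** Let $r=R^{(t)}(x^{(t)})$ and $\lambda=g'(r)$. We first show that
$$g(r+w/\lambda)\le g(r)+w+w^2/\alpha\qquad\text{whenever }|w|\le\alpha/2.\tag{3}$$
For $\lambda'=s\lambda\in(0,1]$, first-order optimality of $\lambda$ gives $(s-1)(\alpha+\lambda r)\le0$. Therefore
$$\alpha\log\lambda'+\lambda'(r+w/\lambda)-g(r)\le\alpha(\log s-s+1)+sw\le-\alpha\log(1-w/\alpha),$$
where the last step maximizes over $s>0$. Since $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$, inequality (3) follows.

Now put
$$q=q(x^{(t)},x),\qquad\xi=\langle v_{t-1},x-x^{(t)}\rangle-\psi(x)+\psi(x^{(t)}),\qquad w=-\xi-q.$$
The point $x^{(t)}$ maximizes $\lambda R^{(t)}+\langle v_{t-1},\cdot\rangle-\psi$. Proposition 3.2 thus gives $R^{(t)}(x)\le r+w/\lambda$.

By Cauchy–Schwarz, $\xi^2\le(2+8D)q\le9Dq$. Also $q\le2+9D/32\le2D$. Hence
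$$w^2\le(3+\sqrt2)^2Dq\le20Dq=\alpha q/2,\qquad|w|\le\sqrt{40}\,D\le\alpha/2.$$
Monotonicity of $g$ and (3) now yield
$$\Phi_t(x)-\Phi_t(x^{(t)})\le w+w^2/\alpha+\xi\le-q/2\le-\tfrac14\|x-x^{(t)}\|^2.\qquad∎$$

**Proof of Lemma 4.2.** Write $\delta=x^{(t+1)}-x^{(t)}$, $\lambda=\lambda^{(t+1)}$, $a=\langle v_t,\delta\rangle$, and $e=\langle v_t-v_{t-1},\delta\rangle$.

We have $R^{(t+1)}(x^{(t)})=R^{(t)}(x^{(t)})$. So the inequality $\Phi_{t+1}(x^{(t)})\le\Phi_{t+1}(x^{(t+1)})$ reads
$$a\ge V_t-V_{t+1}.\tag{4}$$
Next, $R^{(t)}(x^{(t+1)})=R^{(t+1)}(x^{(t+1)})-a$. Convexity of $g$ gives
$$g(R^{(t)}(x^{(t+1)}))\ge g(R^{(t+1)}(x^{(t+1)}))-\lambda a.$$
Applying Lemma 4.1 with $x=x^{(t+1)}$, we get
$$V_t-V_{t+1}\ge(1-\lambda)a-e+\tfrac14\|\delta\|^2.$$
Since $\lambda\le1$, we may substitute (4) to obtain $\lambda(V_t-V_{t+1})\ge\frac14\|\delta\|^2-e$. Finally, $e\le\frac18\|\delta\|^2+2\|v_t-v_{t-1}\|_*^2$. ∎

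**Proof of Theorem 4.3.** Define
$$\Omega(s)=\begin{cases}\alpha\exp(1+s/\alpha),&s\le-\alpha,\\ s+2\alpha,&s\ge-\alpha.\end{cases}$$
This function is convex, increasing and differentiable, and $\Omega(s)\ge\max\{0,s+2\alpha\}$.

We claim that $\Omega'(g(r))=g'(r)$. For $r\ge-\alpha$ both sides equal $1$. Otherwise $g(r)=\alpha\log g'(r)-\alpha$, which gives the claim. Since $0\le\psi\le\alpha\log2$, it follows that $\Omega'(V_{t+1})=\kappa_t\lambda^{(t+1)}$ for some $\kappa_t\in[\frac12,1]$.

By convexity and Lemma 4.2,
$$\Omega(V_t)-\Omega(V_{t+1})\ge\kappa_t\lambda^{(t+1)}(V_t-V_{t+1})\ge\tfrac1{16}\|x^{(t+1)}-x^{(t)}\|^2-2\|v_t-v_{t-1}\|_*^2.$$
Sum this over $t=1,\dots,T$. We have $\Omega(V_1)\le\Omega(0)=2\alpha$ and $2\|v_1\|_*^2\le\alpha$. Thus $\Omega(V_{T+1})$ is at most the right side of the theorem.

For any $x\in\mathcal X$, optimality of $x^{(T+1)}$ and the bound $g(r)\ge r$ give
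$$V_{T+1}\ge R^{(T+1)}(x)-\psi(x)+\langle v_T,x-x^{(T+1)}\rangle\ge R^{(T+1)}(x)-2\alpha.$$
Hence $\Omega(V_{T+1})\ge\eta\max\{\mathrm{Reg}^{(T)},0\}$. ∎

**Proof of Proposition 4.4.** Let $P=\sum_i\sum_{t<T}\|x_i^{(t+1)}-x_i^{(t)}\|^2$. By (2) and Cauchy–Schwarz, the utility variation term in Theorem 4.3 is at most $2\eta^2L^2nP=P/(32n)$ for each player.

Summing over players gives $0\le3n\alpha+P/32-P/16$, so $P\le96n\alpha$. Each player therefore has $\eta\,\mathrm{Reg}^{(T)}\le6\alpha$, and $6\alpha/\eta=1920\,nLD$. ∎

**Proof of Lemma 4.5.** Let $h,h'$ be differences of elements of $\mathcal X$. Both have total mass zero. Telescoping a $1$-Lipschitz function $\nu$ along chains gives
$$|\langle\nu,h\rangle|\le3\sum_j2^{-j}\|h_{[j]}\|_1\le3\|h\|.\tag{5}$$

Let $u(a,b)$ be $1$-Lipschitz in each argument. Its value at the endpoints of two chains $z,z'$ equals $\sum_{j,k\ge1}\Delta_{jk}$, plus terms that depend on at most one chain. Here
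$$\Delta_{jk}=u(z_j,z'_k)-u(z_{j-1},z'_k)-u(z_j,z'_{k-1})+u(z_{j-1},z'_{k-1}).$$
Using Lipschitzness in either argument gives $|\Delta_{jk}|\le6\cdot2^{-\max\{j,k\}}$, so the series converges absolutely and uniformly. Terms depending on at most one chain integrate to zero against $h\otimes h'$. Hence
$$\Big|\int u\,d(h\otimes h')\Big|\le6\sum_{j,k}2^{-|j-k|/2}\big(2^{-j/2}\|h_{[j]}\|_1\big)\big(2^{-k/2}\|h'_{[k]}\|_1\big)\le35\|h\|\|h'\|.$$
The last step holds because the symmetric matrix $(2^{-|j-k|/2})$ has row sums at most $3+2\sqrt2$, which bound its operator norm.

To obtain (2), change the opponents' strategies from round $t$ to round $t+1$ one at a time. At each change, apply the last inequality to $u_i$ averaged over the remaining players. ∎

**Proof of Theorem 4.6.** Lemmas 3.4 and 4.5 and Proposition 4.4 bound the regret against $\mathcal X$ by $67200\,nD$. For any action $a$, the chain $(\pi_j(a))_j$ ends within $2^{-J}\le8\epsilon$ of $a$. Comparing with $a$ therefore costs at most an additional $8\epsilon T$. ∎

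**Proof of Theorem 2.2, part 1.** For $m\ge1$, let $T_m=\sup\{T:\Gamma_T\le2^m\}\ge1$. Epoch $m$ lasts $T_m$ rounds, and all players start it with a fresh copy of Cautious Chaining.

If $T_m<\infty$, they use a cutoff with $\epsilon T_m+\mathcal M_\epsilon\le2^m$. If $T_m=\infty$, they use $\epsilon=0$, and Lemma 2.1 gives $\mathcal M_0\le2^m$. By Theorem 4.6, the regret on every prefix of epoch $m$ is $O(n2^m)$.

Regret is subadditive over epochs, so the total at a time $T$ in epoch $m$ is $O(n2^m)$. Moreover $\Gamma_T\ge2^{m-1}$. This is trivial for $m=1$, and otherwise follows from $T>T_{m-1}$. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** Choose $J\ge2$ with $\epsilon/2<4\cdot2^{-J}\le\epsilon$. For integers $-6\le j\le J$, define $F_j:\mathcal A\to[0,\infty)$ as follows. If $j>J-7$, let $F_j=0$. Otherwise let
$$F_j(z)=\max_Z\Big\{2^{-j-7}\log|Z|+\min_{z'\in Z}F_{j+7}(z')\Big\},$$
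where $Z$ ranges over nonempty subsets of $B(z,2^{-j}/4)$ with pairwise distances at least $4\cdot2^{-j-7}$. By compactness, each $F_j$ takes finitely many values, so all maxima are attained.

Let $F$ be the largest value of $F_{-6},\dots,F_0$. Unrolling the recursion gives a packing tree with $\sigma_m\ge2^{-J}\ge\epsilon/8$ and value at least $F$. It remains to show that $\mathcal M_\epsilon\le14+112F$.

*Ranks.* For $0\le j\le J$, build an ordered net $N_j$ greedily. Among the points at distance at least $4\cdot2^{-j}$ from all those already selected, select one that maximizes $F_j$. Then $|N_0|=1$. Let $\pi_j(a)$ be the first selected point at distance less than $4\cdot2^{-j}$ from $a$. The point $a$ is eligible until $\pi_j(a)$ has been selected. Hence every $z$ selected up to and including $\pi_j(a)$ has $F_j(z)\ge F_j(a)$.

For $z\in N_{j-1}$, list the points of $N_j\cap B(z,12\cdot2^{-j})$ in order of selection. The list of $\pi_{j-1}(a)$ contains $\pi_j(a)$, say at position $\ell_j(a)$. Its first $\ell_j(a)$ points lie within $20\cdot2^{-j}\le2^{-(j-7)}/4$ of $a$. They form an admissible set for $F_{j-7}(a)$, so
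$$F_{j-7}(a)\ge2^{-j}\log\ell_j(a)+F_j(a).$$
Summing over $j$ gives $\sum_{j=1}^J2^{-j}\log\ell_j(a)\le7F$.

*The measure.* Give $N_0$ unit mass. Let each $z\in N_{j-1}$ pass a fraction $1/(2\ell^2)$ of its mass to the $\ell$-th point of its list. This defines measures $w_j$ on $N_j$, each of mass at most $1$, with
$$w_j(\pi_j(a))\ge\prod_{i=1}^j\frac1{2\ell_i(a)^2}.$$
Take a probability measure $\mu\ge\sum_{j=0}^J2^{-j-1}w_j$. For $r\in[4\cdot2^{-j},8\cdot2^{-j}]$, the ball $B(a,r)$ contains $\pi_j(a)$. These intervals, for $1\le j\le J$, cover $[\epsilon,1]$. Thus
$$\int_\epsilon^1\log\frac1{\mu(B(a,r))}\,dr\le\sum_{j=1}^J4\cdot2^{-j}\Big((2j+1)\log2+2\sum_{i=1}^j\log\ell_i(a)\Big)\le14+112F.\qquad∎$$

**Proof of Lemma 5.2.** Let $Y$ be the span of the vectors received. We maintain a nonnegative vector $\beta\in\mathbb R^Z$ such that
$$|y(z)|\le\beta(z)\|y\|_1\quad\text{for all }y\in Y,\ z\in Z.$$
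After each pair we also ensure $\beta(S^s):=\sum_{z\in S^s}\beta(z)\le\frac14$. Initially $\beta=0$, and $S^0$ is any subset of size $16^b$.

Suppose a new vector enlarges $Y$. Subtract from it a nearest point of $Y$ and normalize, obtaining $e$ with $\|e\|_1=\operatorname{dist}_1(e,Y)=1$. If $y'=y+ce$ with $y\in Y$, then $|c|\le\|y'\|_1$ and $\|y\|_1\le2\|y'\|_1$. So we may replace $\beta$ by $2\beta+|e|$.

After two such updates, $\beta(S^{s-1})\le4\cdot\frac14+3=4$. Split $S^{s-1}$ into $16$ equal parts and let $S^s$ be the lightest. Then $\beta(S^s)\le\frac14$.

The functional $y\mapsto\sum_{z\in S^s}y(z)$ has norm at most $\frac14$ on $(Y,\|\cdot\|_1)$. Its Hahn–Banach extension to $\mathbb R^Z$ is the required $h^s$. ∎

**Proof of Proposition 5.3.** Players $3,\dots,n$ have zero utility and do not affect the others. For a node $z$ at depth $i\ge1$, define the bump
$$\varphi_z(a)=\min\{1,\max\{0,\,2-\rho(a,z)/\sigma_i\}\}.$$
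It is $(1/\sigma_i)$-Lipschitz and equals $1$ on $B(z,\sigma_i)$. Bumps of siblings are never positive at the same point. The bumps of all proper descendants of $z$ vanish outside $B(z,\sigma_i/2)$.

*Construction.* We descend from the root while simulating the dynamics. Set $\chi_0\equiv1$ and $h_0\equiv0$.

Suppose the current node has depth $i-1$ and children $Z_i$, and that $t_0$ rounds have been simulated. Let $b_i=\lfloor\log_{16}|Z_i|\rfloor$. If $b_i\le t_0$, move to any child.

Otherwise, start Lemma 5.2 on $Z_i$ with $b=b_i$, representing a strategy $x$ by the vector $(\langle\varphi_z,x\rangle)_{z\in Z_i}$. First feed it the $t_0$ pairs $(x_1^{(s)},x_2^{(s)})$ already played. Then, for $t=t_0+1,\dots,b_i$, feed it the pair that the dynamics choose in round $t$, and define
$$r_t=\sigma_i,\qquad\chi_t=\sum_{z\in S^t}\varphi_z,\qquad h_t=\sum_{z\in Z_i}h^t(z)\varphi_z,$$
$$p_t=\chi_{t-1}-\chi_t,\qquad f_t=r_t(h_{t-1}-\chi_{t-1}).$$
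Give player 1 the feedback $\sum_{k\le t}p_k(\cdot)\langle f_k,x_2^{(t)}\rangle$, and give player 2 the same expression with $x_1^{(t)}$. After round $b_i$, move to the only child in $S^{b_i}$.

Stop at a leaf, or as soon as $T$ rounds have been simulated. Let $\tau$ be the number of simulated rounds. By construction,
$$1=\chi_0\ge\chi_1\ge\dots\ge\chi_\tau\ge0,\qquad r_1\ge\dots\ge r_\tau,\qquad|h_t|\le\tfrac14,$$
and
$$\langle\chi_t-h_t,x_j^{(s)}\rangle=0\qquad\text{for }s\le t\le\tau,\ j\in\{1,2\}.\tag{6}$$
Define
$$u(a,b)=\sum_{k=1}^\tau p_k(a)f_k(b),\qquad u_1(a,b)=u(a,b),\qquad u_2(a,b)=u(b,a).$$
We show below that $u$ is $11$-Lipschitz in each argument. The actual game, and the feedback supplied during the simulation, are these functions divided by $11$. We restore this factor at the end.

*Consistency.* By (6), terms with $k>t$ contribute nothing to the feedback in round $t$. The simulated feedback is therefore the true feedback of this game. Since the dynamics are deterministic, they follow the simulated play for the first $\tau$ rounds.

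*Lipschitzness in $b$.* The function $f_1$ is constant. For $k\ge2$, $f_k$ is a combination of sibling bumps of scale $r_{k-1}\ge r_k$, with coefficients at most $\frac54r_k$ in absolute value. At any two points, at most two of these bumps are positive. So $f_k$ is $\frac52$-Lipschitz. The same holds for $u(a,\cdot)$, because $p_k\ge0$ and $\sum_kp_k\le1$.

*Lipschitzness in $a$.* Fix $b$ and set $f_{\tau+1}=0$. Summation by parts gives
$$u(a,b)=f_1(b)+\sum_{t=1}^\tau\chi_t(a)\big(f_{t+1}(b)-f_t(b)\big)=f_1(b)+\sum_iG_i(a),$$
where $G_i=\sum_{z\in Z_i}c_z\varphi_z$ collects the rounds of scale $\sigma_i$. Among those rounds, the ones with $z\in S^t$ form an interval. The sum defining $c_z$ therefore telescopes, and $|c_z|\le\frac52\sigma_i$. Hence $|G_i|\le\frac52\sigma_i$ and $G_i$ is $5$-Lipschitz.

Given $a,a'$, let $i$ be the first index with $G_i(a)\ne G_i(a')$. If there is none, then $u(a,b)=u(a',b)$. If $\rho(a,a')\ge\sigma_i/2$, then
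$$|u(a,b)-u(a',b)|\le5\sum_{j\ge i}\sigma_j\le11\rho(a,a').$$
Suppose instead that $\rho(a,a')<\sigma_i/2$. If a deeper bump on the chosen branch were positive at $a$ or $a'$, both points would lie in $B(z,\sigma_i)$ for the chosen child $z\in Z_i$. This would force $G_i(a)=G_i(a')$. So only $G_i$ contributes, and the difference is at most $5\rho(a,a')$.

*Regret.* Put $p_{\tau+1}=\chi_\tau$ and $r_{\tau+1}=0$. Then $(p_k(a))_{k\le\tau+1}$ is a probability vector, and $\chi_{k-1}=\sum_{l\ge k}p_l$. Therefore
$$u(a,b)\le\sum_{k,l}p_k(a)p_l(b)\,r_k\big(\tfrac14-\mathbf 1\{l\ge k\}\big).$$
Adding the same bound for $u(b,a)$ gives, for each $t\le\tau$,
$$u(a,b)+u(b,a)\le-\tfrac12\sum_{k,l}p_k(a)p_l(b)\,r_{\min\{k,l\}}\le-\tfrac12r_t\big(1-\chi_t(a)\big).$$
In particular, the sum of the two utilities is never positive. By (6), $\langle\chi_t,x_1^{(t)}\rangle\le\frac14$. So in round $t\le\tau$, the expected sum is at most $-\frac38r_t$.

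Some action $a^*$ has $\chi_\tau(a^*)=1$, and for it $u(a^*,\cdot)=0$. Comparing both players with $a^*$ and restoring the factor $1/11$, we get
$$\mathrm{Reg}_1^{(T)}+\mathrm{Reg}_2^{(T)}\ge\frac3{88}\sum_{t=1}^\tau r_t\ge\frac1{30}\sum_{t=1}^\tau r_t.$$

If $\tau=T$, then $\sum_tr_t\ge\sigma_mT$. Otherwise the descent reached a leaf, and $r_t=\sigma_i$ for the first $i$ with $b_i\ge t$. Since the scales decay geometrically,
$$\sum_i\sigma_ib_i=\sum_{t=1}^\tau\ \sum_{i:\,b_i\ge t}\sigma_i\le2\sum_{t=1}^\tau r_t.$$
Finally, $\log|Z_i|\le3(b_i+1)$ and $\sum_{i\ge1}\sigma_i\le1$, so $F\le6\sum_tr_t+3$. ∎

**Proof of Theorem 2.2, part 2.** Fix the dynamics, and let $\mathfrak R$ be the supremum of $\max_i\mathrm{Reg}_i^{(T)}$ over Lipschitz games. It suffices to prove $\Gamma_T=O(\mathfrak R)$.

Take two actions at distance $1$. One of them, say $a^*$, has average distance at least $\frac12$ from a draw of $x_1^{(1)}$. The utility $u_1=-\rho(a_1,a^*)$ then shows that $\mathfrak R\ge\frac12$.

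Combining this with Lemma 5.1 and Proposition 5.3, there is an absolute constant $K$ such that
$$\min\{\epsilon T,\mathcal M_\epsilon\}\le K\mathfrak R\qquad\text{for all }\epsilon\in(0,1].$$
If $2K\mathfrak R\le T$, choose $\epsilon=2K\mathfrak R/T$. Then $\mathcal M_\epsilon\le K\mathfrak R$, so $\Gamma_T\le1+3K\mathfrak R$. Otherwise $\Gamma_T\le1+T\le1+2K\mathfrak R$. In both cases $\Gamma_T\le(2+3K)\mathfrak R$. ∎

## D Proofs for Sections 6 and 7

**Proof of Proposition 6.1.** For the upper bound, let $\mu=\sum_{j\ge1}2^{-j}\mu_j$, where $\mu_j$ is uniform on a smallest $2^{-j}$-net. For $s\in[2^{-j},2^{-j+1})$,
$$\log\frac1{\mu(B(a,s))}\le j\log2+\log N(s/2).$$
Integrating gives $\mathcal M_\epsilon\le2+\int_\epsilon^1\log N(s/2)\,ds$.

For the lower bound, a maximal set with pairwise distances greater than $2r$ has at least $N(2r)$ points, and their $r$-balls are disjoint. Under any $\mu$, one of these balls has mass at most $1/N(2r)$. Hence $\mathcal M_\epsilon\ge\max\{r-\epsilon,0\}\log N(2r)$, and so $\epsilon T+\mathcal M_\epsilon\ge r\min\{T,\log N(2r)\}$ for every $\epsilon$. ∎

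The next two proofs use a consequence of Jensen's inequality and Fubini's theorem. For probability measures $\mu$ and $\mu_0$,
$$\int\log\frac1{\mu(B(a,r))}\,d\mu_0(a)\ge-\log\int\mu_0(B(b,r))\,d\mu(b)\ge-\log\sup_b\mu_0(B(b,r)).\tag{7}$$

**Proof of Proposition 6.2.** The first space is $\{0,1\}^{\mathbb N}$, with $\rho(a,b)=1/l$ when $a$ and $b$ first differ at position $l\ge1$. A ball of radius $r$ fixes the first $\lceil1/r\rceil-1$ coordinates, so $\log N(r)\asymp1/r$. By (7), the uniform measure is optimal. Thus $\mathcal M_\epsilon=\log2\cdot\log(1/\epsilon)+O(1)$ and $\Gamma_T\asymp\log T$.

The second space is the closed subset of sequences supported in a single block $[2^j,2^{j+1})$ with $j\ge0$. It has $2^{\Theta(l)}$ distinct prefixes of length $l$, so again $\log N(r)\asymp1/r$.

Spread mass $2^{-j-1}$ uniformly over the sequences supported in block $j$. If $a$ is such a sequence and $r\ge2^{-j}$, then $B(a,r)$ contains the zero sequence, which has mass at least $\frac14$. For smaller $r$, the ball has mass at least $2^{-j-1-2^j}$. Hence
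$$\mathcal M_0\le\log4+\sup_{j\ge0}2^{-j}(j+1+2^j)\log2\le4\log2.\qquad∎$$

**Proof of Corollary 6.3.** A ball of radius $\omega(s)$ has Lebesgue measure between $s^k$ and $(2s)^k$. Taking $\mu$ to be Lebesgue measure gives
$$\mathcal M_0\le k\int_0^1\log\frac1s\,d\omega(s)=k\int_0^1\frac{\omega(s)}s\,ds.$$
Taking $\mu_0$ to be Lebesgue measure in (7) gives
$$\mathcal M_0\ge k\int_0^{1/2}\log\frac1{2s}\,d\omega(s)=k\int_0^{1/2}\frac{\omega(s)}s\,ds.$$
The last integral is at least half the integral over $[0,1]$, because $\omega(s)/s$ is nonincreasing. The final claim follows from Theorem 2.2. ∎

**Proof of Theorem 7.1.** Use the chains of Section 3.3 with $J=\infty$, smallest $2^{-j}$-nets $N_j$, nearest-point maps $\pi_j$, and uniform weights $w_j$. Let
$$H_j=\max\{1,\,2\log N(2^{-j})\},\qquad D=2+\sum_{j\ge1}2^{-j}\sqrt{H_j}=O(1+I).$$
Replace the coefficients $2^{-j}$ in (1) by $2^{-j}/\sqrt{H_j}$. The $j$-th relative entropy is at most $H_j$, so $\psi_0\le D$. Assumption 3.1 then holds as in Lemma 3.4.

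By Cauchy–Schwarz, $\sum_j2^{-j}\|h_{[j]}\|_1\le\sqrt D\,\|h\|$. The first inequality in (5) therefore gives $\|\nu_i^{(t)}\|_*\le3\sqrt D$. In the proof of Lemma 4.5, cross-smoothness gives $|\Delta_{jk}|\le9\cdot2^{-j-k}$, so (2) holds with $L=9D$.

With $\eta=1/(72nD)$ we have $\eta\|\nu_i^{(t)}\|_*\le1$, and Proposition 4.4 bounds the regret against $\mathcal X$ by $O(nD^2)$. Every action is the endpoint of a chain, so the same bound holds against $\mathcal A$. ∎
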